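# The accuracy of the double bootstrap for the Hill and mean-of-order-p estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brilhante, Gomes and Pestana (2013) choose the level of their mean-of-order-$p$ estimator of an extreme value index $\gamma>0$ by a double bootstrap, with $B$ resamples of sizes $n_1=\lfloor n^b\rfloor$ and $n_2\approx n_1^2/n$. We determine how accurate this choice can be. We assume smooth Hall–Welsh tails, a known second-order parameter $\rho$, fixed $p$ and $b$ with $0\le p\gamma<1/2$, a search over intermediate levels, and $B/\ln n\to\infty$. For $p>0$ the selected level misses the optimal one by an explicit constant factor. Once this is corrected, and for $b$ above an explicit bound, the relative error has exact order $(n_1/n+1/B)^{1/3}$ and a limit law of Chernoff type. For the Hill estimator with exact bootstrap expectations, and under a non-degenerate higher-order tail expansion, the best rate over all $b$ is $n^{\rho/(1-8\rho)}$. A small change of criterion improves this to $n^{\rho/(1-6\rho)}$, up to logarithms.

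*Keywords:* Bootstrap; Chernoff distribution; Cube root asymptotics; Heavy tails; Optimal levels.

## 1. The bootstrap level and scope of the paper

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics (o.s.'s) of $n$ independent positive observations from a distribution function $F$ with extreme value index $\gamma>0$. Write $U_{ik}=X_{n-i+1:n}/X_{n-k:n}$. The mean-of-order-$p$ (MOP) estimator of Brilhante et al. (2013), hereafter BGP, is

$$H_p(k)=\frac1p\Big\{1-\Big(\frac1k\sum_{i\le k}U_{ik}^p\Big)^{-1}\Big\}\quad(p>0),\qquad H_0(k)=\frac1k\sum_{i\le k}\ln U_{ik}.$$

The case $p=0$ is due to Hill (1975). The class was also studied by Paulauskas and Vaičiulis (2013) and Beran et al. (2014).

Let $(\beta,\rho)$ be the second-order parameters, and put $r=-\rho>0$ and $a=p\gamma<1/2$. BGP show that the asymptotic mean square error (AMSE) of $H_p(k)$ is

$$\frac{\sigma_p^2}{k}+\gamma^2\beta^2b_p^2\Big(\frac kn\Big)^{2r},\qquad \sigma_p^2=\frac{\gamma^2(1-a)^2}{1-2a},\quad b_p=\frac{1-a}{1-a+r}.$$

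Its minimiser over real $k>0$ is the *optimal level* $k_0=k_0(n)$.

Their Algorithm 5.1 estimates $k_0$ through the statistic $T_k=H_p(\lfloor k/2\rfloor)-H_p(k)$. Take

$$n_1=\lfloor n^b\rfloor,\qquad n_2=\lfloor n_1^2/n\rfloor+1,\qquad 1/2<b<1.$$

For $N=n_1,n_2$, draw $B$ bootstrap resamples of size $N$, and let $M_N(k)$ be the average of the $B$ values of $T_k^{*2}$. We write $B=\infty$ for the exact bootstrap expectation. Then

$$\hat k_i=\mathop{\rm argmin}_{2\le k\le n_i/\ln n_i}M_{n_i}(k),\qquad \hat k=c_\rho\,\frac{\hat k_1^2}{\hat k_2},\qquad c_\rho=(1-2^{-r})^{2/(1+2r)}.\tag{1}$$

BGP *nest* the resamples: each small one consists of the first $n_2$ elements of a large one. In (1) we omit the final rounding, use the true $\rho$ and restrict the search to intermediate levels. Remark 3 discusses the last two points.

Subsample bootstrapping of the level goes back to Hall (1990). The double bootstrap is due to Draisma et al. (1999) and Danielsson et al. (2001), and the version based on $T_k$ to Gomes and Oliveira (2001). Belzile and Davison (2026) give a recent review. The guarantees known to us are consistency statements, with neither a rate nor a limit law for $\hat k/k_0-1$. They therefore leave open how much can be gained by tuning $n_1$ and $B$.

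Section 2 collects the conditions and tools. Section 3 gives the limit law of $\hat k$ for $b$ above an explicit bound. The mechanism is the cube root phenomenon of Chernoff (1964) and Kim and Pollard (1990). Section 4 treats every $b$ when $p=0$ and $B=\infty$, under a longer tail expansion, and obtains a sharp lower bound. For Fréchet parents the best rate is $n^{-1/9}$, reached at $b=2/3$. Section 5 constructs a variant with rate $n^{-1/7}$ for those parents, up to logarithms.

## 2. Preliminary results

### 2.1. Conditions and notation

Put $L(u)=\ln F^{\leftarrow}(1-u)$. Throughout, $\mathbb E|\ln X|<\infty$, $L$ is continuously differentiable near $0$, and

$$\eta(u):=-uL'(u)=\gamma\{1+\beta u^r+O(u^{r(1+\theta)})\},\qquad u\downarrow0,\tag{2}$$

with $\beta\ne0$ and $0<\theta\le1$. The Fréchet, Burr and generalised Pareto models satisfy this with $\theta=1$.

Also throughout, $p$ and $b$ are fixed, $0\le a<1/2$, and either $B=\infty$ or $B/\ln n\to\infty$. Resamples of the two sizes may be nested or independent. Set

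$$\nu=3-2^{1+a},\quad \tau^2=\nu\sigma_p^2,\quad b_T=\gamma\beta b_p(2^{-r}-1),\quad \kappa=\min(1/2-a,\ \theta/2),$$

$$K(N)=\Big(\frac{\tau^2N^{2r}}{2rb_T^2}\Big)^{1/(1+2r)},\qquad C_p=\Big(\frac{24(1-2a)}{\nu r(1+2r)^2}\Big)^{1/3}.$$

Direct substitution gives

$$c_\rho K(n_1)^2/K(n_2)=\nu^{1/(1+2r)}k_0\,\{1+O(1/n_2)\}.\tag{3}$$

The letters $c,C$ denote positive constants, and $\lambda$ denotes a factor $C(\ln n)^C$. All may change from line to line. For a random sequence, $f_i=O_q(\alpha_i)$ means that $\max_{I\le i\le2I}|f_i|$ has $L^q$ norm at most $C\alpha_I$ for every $I$.

### 2.2. Known results

**(K1)** (Komlós et al., 1976.) The partial sums $\Gamma_i$ of independent standard exponential variables can be coupled with a Brownian motion $W$ so that, for all $I\ge1$ and $x>0$,
$$\mathbb P\Big(\max_{i\le I}|\Gamma_i-i-W(i)|>C\ln I+x\Big)\le Ce^{-cx}.$$

**(K2)** (See Shorack and Wellner, 1986.) Uniform o.s.'s $\xi_1<\dots<\xi_N$ can be written as $\Gamma_i/\Gamma_{N+1}$. With $\xi_{N+1}=1$, the variables $E_j=j\ln(\xi_{j+1}/\xi_j)$ are independent and standard exponential. Moreover, $\mathbb P(\max_i i/(N\xi_i)>x)=1/x$ for $x\ge1$. The usual maximal and exponential inequalities give, for every $q$:

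- $\Gamma_i/i-1$, $\ln(\Gamma_i/i)$, $N\xi_i/i-1$ and $\ln(N\xi_i/i)$ are $O_q(i^{-1/2})$;
- $\max_iN\xi_i/i$ is bounded in $L^q$;
- for $N\le n$, outside an event of probability $O(n^{-q})$, $|N\xi_i-i|\le\sqrt i\ln n$ for all $i\ge\ln^4n$.

**(K3)** (Hoeffding, 1948, Theorem 5.1.) Let $f$ be a symmetric square-integrable function of $n_1$ independent, identically distributed elements. Its conditional mean given the first $n_2$ of them has variance at most $(n_2/n_1)\operatorname{Var}f$.

**(K4)** (Chernoff, 1964; Kim and Pollard, 1990.) For a two-sided Brownian motion $\mathbb W$, the function $s^2+\mathbb W(s)$ has an almost surely unique minimiser $\mathcal C$, whose law is continuous. By scaling and stationarity of increments, for $A>0$ the minimiser of $As^2+zs+\sigma\mathbb W(s)$ is distributed as $(\sigma/A)^{2/3}\mathcal C-z/(2A)$.

### 2.3. A Gaussian process

For a Brownian motion $W$, put $G(x)=-W(x)/x$ and

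$$Y(t)=\gamma(1-a)^2\int_0^1s^{-a}\{G(ts)-G(t)\}\,ds,\qquad Z(t)=\frac{Y(t/2)-Y(t)}{\tau}.\tag{4}$$

The covariance of $G$ is $1/\max(x,y)$, so $G(x)=\int_x^\infty y^{-1}d\widetilde W(y)$ for another Brownian motion $\widetilde W$. By Fubini's theorem,

$$Y(t)=\gamma(1-a)\,t^{a-1}\int_0^ty^{-a}\,d\widetilde W(y).$$

Hence $\operatorname{Var}Y(t)=\sigma_p^2/t$ and $\operatorname{Cov}(Y(t/2),Y(t))=2^a\sigma_p^2/t$. It follows that $\operatorname{Var}Z(t)=1/t$.

The same representation shows that $\sqrt cZ(c\,\cdot)$ is a copy of $Z$, and that $\mathbb E\{Z(t)-Z(t')\}^2\le C|t-t'|$ on compact subsets of $(0,\infty)$. Finally, as $h\downarrow0$,

$$h^{-1/2}\{Z(1+hs)-Z(1)\}\xrightarrow{d}\sqrt\omega\,\mathbb W(s),\qquad\omega=\frac{3(1-2a)}{\nu},\tag{5}$$

jointly with $Z(1)$ and with $\mathbb W$ independent of it. Indeed, the increments of $Y$ at $1/2$ and at $1$ contribute variances $2\gamma^2(1-a)^2h|s|$ and $\gamma^2(1-a)^2h|s|$ to first order. Their covariances with $Z(1)$ are $O(h)$.

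## 3. Asymptotic behaviour of the bootstrap level

Fix $N\in\{n_1,n_2\}$, and put $m=n/N$ and $K=K(N)$. Each of $N,m,K$ grows as a positive power of $n$.

Write the data as $\exp L(\zeta_j)$, with uniform o.s.'s $\zeta_1<\dots<\zeta_n$, and let $\zeta(u)=\zeta_{\lceil nu\rceil}$. A resample is generated by $N$ further uniform variables, with o.s.'s $\xi_i$. The logarithm of its $i$th largest element is $L(\zeta(\xi_i))$.

We may suppose that $\eta$ is positive and bounded on all of $(0,1)$. To see this, continue $\eta$ as a constant beyond a small $u_0$. On the event $\zeta(u_0/2)\le u_0$, this changes some $T_k^*$ with $k\le N/\ln N$ only with conditional probability $O(e^{-cN})$. Since the log-data have range $O_P(n)$, the criterion changes by $O_P(n^2e^{-cN})$, which is negligible everywhere below.

Apply (K1) to the data and to each ordered resample, using fresh randomisation each time. This gives Brownian motions $W_0$ and $W^*$. Let $Z_0$ and $Z^*$ be the processes (4) built from
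$$G_0(x)=-\sqrt m\,W_0(mx)/(mx),\qquad G^*(x)=-W^*(x)/x.$$
Let $\mathbb P^*$ denote probability given the data and $W_0$, and put $\|V_k\|_J=(\mathbb E^*\max_{J\le k\le2J}V_k^2)^{1/2}$.

### 3.1. The auxiliary statistic

**Lemma 1.** *There are events $\Omega_n$, with probability tending to one, on which $|Z_0(k)|\le\lambda k^{-1/2}$ for all $k\le N$ and the following holds. For $2\le J\le N/\ln N$ and $v=(J/N)^r$,*

$$\big\|T_k^*-b_T(k/N)^r-\tau Z^*(k)-\tau m^{-1/2}Z_0(k)\big\|_J\le C(J^{a-1}\ln^2J+v^{1+\theta})+\lambda m^{-1/2}J^{-3/4}.\tag{6}$$

*If $p=0$, and $T_k^\circ$ is computed from the log-observations $L(\xi_i)$, then also*

$$\big\|T_k^*-T_k^\circ-\gamma m^{-1/2}Z_0(k)\big\|_J\le\lambda(mJ)^{-1/2}(J^{-1/4}+v).\tag{7}$$

**Proof.** *Step 1: the data.* Let $\Omega_n$ require that

- the error in (K1) is at most $\lambda$;
- $|W_0(x)-W_0(y)|\le\lambda(1+|x-y|)^{1/2}$ on $[0,n+1]$;
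- $1/\ln n\le n\zeta_j/j\le\ln n$ for all $j$.

Put $D(u)=L(\zeta(u))-L(u)=-\int_u^{\zeta(u)}\eta(s)\,ds/s$. Expand $\ln(\zeta(u)/u)$ when $nu$ exceeds a suitable power of $\ln n$, and use the third requirement otherwise. For $u\ge1/n$ this gives

$$D(u)=c_n-\gamma\frac{W_0(nu)}{nu}+O\big(\lambda\{(nu)^{-1}+u^r(nu)^{-1/2}\}\big),\tag{8}$$

where $|c_n|\le\lambda n^{-1/2}$. For every fixed $s\in(0,1/2]$ and all $u\in(0,1)$ it also gives

$$|D(u)|\le C|\ln(\zeta(u)/u)|\le\lambda(nu)^{-s}.\tag{9}$$

In the rest of the proof, norms refer to $\mathbb P^*$ and bounds are uniform on $\Omega_n$.

*Step 2: the resample.* Put $R(u)=-\int_0^u\{\eta(s)-\gamma\}\,ds/s$. Then $L(\zeta(\xi_i))=\text{const}-\gamma\ln i+e_i$, where "const" is free of $i$ and
$$e_i=-\gamma\ln(N\xi_i/i)+R(\xi_i)+D(\xi_i).$$
The three terms satisfy

$$\begin{aligned}-\ln(N\xi_i/i)&=\text{const}+G^*(i)+O_2(i^{-1}\ln2i),\\ R(\xi_i)&=-\gamma\beta(i/N)^r/r+O_2\big((i/N)^r\{i^{-1/2}+(i/N)^{r\theta}\}\big),\\ D(\xi_i)&=c_n+\gamma m^{-1/2}G_0(i)+O_2\big(\lambda(mi)^{-1/2}\{i^{-1/4}+(i/N)^r\}\big).\end{aligned}\tag{10}$$

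The first two lines follow from (K1), (K2) and (2).

For the third line and $i\ge\ln^4n$, combine (8), the modulus of continuity of $W_0$ and the bound $|n\xi_i-mi|\le m\sqrt i\ln n$ from (K2). The exceptional event is negligible by (9) and Hölder's inequality. For smaller $i$, the density of $\xi_i$ is at most $N$, so
$$\mathbb E^*D(\xi_i)^2\le\lambda N\int_0^1\min\{(nu)^{-1},(nu)^{-1/2}\}\,du\le\lambda/m.$$
This suffices, because powers of such $i$ can be absorbed in $\lambda$.

*Step 3: linearisation.* Put $w_i=k^{-1}\{(k+1)/i\}^a$ and
$$\Lambda_kf=(1-a)^2\sum_{i\le k}w_i(f_i-f_{k+1}).$$
We claim that

$$\|H_p^*(k)-\gamma-\Lambda_ke\|_J\le C(J^{a-1}\ln2J+v^2).\tag{11}$$

For $p=0$ this is Stirling's formula. For $p>0$, let $\Theta=\max_{i,j}e^{p(e_i-e_j)}$. Since $\sum w_i=(1-a)^{-1}+O(k^{a-1})$,

$$\frac1k\sum_{i\le k}U_{ik}^{*p}=\frac1{1-a}+\frac{p\,\Lambda_ke}{(1-a)^2}+O\Big(k^{a-1}+\Theta\sum_{i\le k}w_i(e_i-e_{k+1})^2\Big).$$

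The map $x\mapsto(1-1/x)/p$ has bounded first and second derivatives on $[1,\infty)$. Also $(\Lambda_ke)^2\le C\sum w_i(e_i-e_{k+1})^2$. Thus $H_p^*(k)-\gamma-\Lambda_ke$ obeys the same remainder bound. By the Hölder and Minkowski inequalities, (11) follows from two facts.

First, $e_i=O_q(i^{-1/2}+(i/N)^r)$ for every $q\ge1$. For the term $D(\xi_i)$, use (9) with $s=1/2$ if $i>q$, and with $s=1/(2q)$ otherwise. The other two terms are covered by (K2).

Second, $\Theta$ is bounded in $L^q$ for some $q>2$. Indeed, $e_i=-\gamma\ln(N\zeta(\xi_i)/i)+O(1)$. By (9), all the ratios $\zeta(\xi_i)/\xi_i$ lie in $[1/2,2]$, except on an event $A$ with $\mathbb P^*(A)\le\lambda/m$. In all cases $\xi_i/\ln n\le\zeta(\xi_i)\le(\xi_i+1/n)\ln n$. Therefore

$$\Theta\le C(1+\lambda1_A)\Big\{\Big(1+\max_i\frac{N\xi_i}{i}\Big)\max_i\frac{i}{N\xi_i}\Big\}^a.$$

By (K2) and Hölder's inequality, this is bounded in $L^q$ for every $q<1/a$, and $1/a>2$.

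*Step 4: summation.* Apply $\Lambda_k$ to (10). The constants cancel, and each remainder $O_2(\alpha_i)$ contributes at most $CJ^{a-1}\sum_{i\le2J}i^{-a}\alpha_i$ to the norm. The deterministic term gives $\gamma\beta b_p(k/N)^r+O(vJ^{a-1})$.

For the Gaussian terms,
$$\Big\|i^{-a}G(i)-\int_{i-1}^ix^{-a}G(x)\,dx\Big\|_{L^2}\le Ci^{-a-1}.$$
Hence $\gamma\Lambda_kG-Y(k)$ is centred normal with standard deviation $O(k^{a-1}\ln2k)$. The same holds for $Y(\lfloor k/2\rfloor)-Y(k/2)$. For $G^*$, taking the maximum over a block costs a factor $C\sqrt{\ln2J}$. For $G_0$, add to $\Omega_n$ the requirement that these $O(n)$ normal variables, and the $Z_0(k)$, lie within $\ln n$ standard deviations of zero.

Now subtract the expansions at $\lfloor k/2\rfloor$ and $k$. Using $vJ^{-1/2}\le v^2+J^{-1}$ and $\lambda m^{-1/2}\to0$, we obtain (6). For $p=0$, $T_k^*-T_k^\circ$ is exactly $\Lambda_{\lfloor k/2\rfloor}-\Lambda_k$ applied to $D(\xi_i)$. Only the third line of (10) is then involved, and (7) follows. □

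### 3.2. The criterion and its minimiser

Put $t=k/K$ and
$$Q(t)=\frac{KM_N(k)}{\tau^2},\qquad \mu(t)=\operatorname{sign}(b_T)\frac{t^r}{\sqrt{2r}},\qquad\phi(t)=\frac1t+\frac{t^{2r}}{2r}.$$
The function $\phi$ has its unique minimum at $1$, and $\phi''(1)=1+2r$.

From now on, replace each process $Z$ by its copy $\sqrt KZ(K\,\cdot)$. Denote those of the $B$ resamples by $Z_1,\dots,Z_B$, and define

$$\mathcal N(t)=\frac{2\mu(t)Z_0(t)}{\sqrt m}+\frac1B\sum_{l=1}^B\big[\{\mu(t)+Z_l(t)\}^2-\phi(t)\big].\tag{12}$$

The two terms are independent and centred. The second is absent when $B=\infty$.

**Lemma 2.** *(a) With probability tending to one, $Q(t)\ge c\,\phi(t)$ for all $2\le k\le N/\ln N$.*

*(b) Uniformly on compact subsets of $(0,\infty)$,*
$$Q=\phi+\mathcal N+O_P(\lambda K^{-\kappa}+\lambda/m+1/B),\qquad\mathcal N=O_P(m^{-1/2}+B^{-1/2}).$$

**Proof.** (a) Let $s_k=k^{-1/2}+(k/N)^r$. The normal variable $b_T(k/N)^r+\tau Z^*(k)$ in (6) exceeds $cs_k$ in modulus with probability at least $0.15$. The data term is $o(s_k)$, uniformly in $k$. For any $\varepsilon>0$, the remainder has $L^2$ norm at most $\varepsilon s_k$ once $k\ge k_\varepsilon$ and $n$ is large.

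For each fixed $k$, (10) shows that $T_k^*$ converges in law to its version for a strict Pareto sample. That version has no atom at zero, being strictly monotone in $E_k$.

Hence $\mathbb P^*(|T_k^*|\ge cs_k)\ge c$ for all $k$ in the range, on $\Omega_n$. This settles the case $B=\infty$. For finite $B$, the binomial tail bound gives $\mathbb P^*(M_N(k)<cs_k^2)\le e^{-cB}$, with a smaller $c$. Since $ne^{-cB}\to0$, a union bound finishes the proof of (a).

(b) Gaussian moment bounds and the fourth-moment formula for independent sums give, on compact sets,

$$\mathbb E|\mathcal N(t)-\mathcal N(t')|^4\le C(1/m+1/B)^2|t-t'|^2.\tag{13}$$

Kolmogorov's chaining inequality yields the bound on $\mathcal N$. In the same way, $B^{-1}\sum_lZ_l=O_P(B^{-1/2})$ uniformly.

Next apply (6) with $J\asymp K$, so that $v\asymp K^{-1/2}$. By the Cauchy–Schwarz and Markov inequalities,
$$Q=\frac1B\sum_l(\mu+Z_l+m^{-1/2}Z_0)^2+O_P(\lambda K^{-\kappa}+\lambda m^{-1/2}K^{-1/4}),$$
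where the average is read as $\mathbb E^*$ if $B=\infty$. Expand the square, and use $m^{-1/2}K^{-1/4}\le1/m+K^{-1/2}$ and $(mB)^{-1/2}\le1/m+1/B$. □

**Lemma 3.** *Let $h=h_n\to0$ satisfy $Kh\to\infty$ and $h^{-3}\{1/m+(1+2r)/B\}\to y<\infty$. Let $z_n/h\to z\in\mathbb R$, and let $\psi$ be continuously differentiable. Suppose that $\hat t\xrightarrow{P}1$ minimises a criterion over the points $k/K$ of an interval around $1$, or over those with $k$ of one parity. Suppose also that, uniformly on every shrinking neighbourhood of $1$, the criterion equals*
$$\text{const}+\phi+z_n\psi+\mathcal N+o_P(h^2).$$
*Then*
$$\frac{\hat t-1}{h}\xrightarrow{d}C_p\,y^{1/3}\mathcal C-\frac{z\psi'(1)}{1+2r}.$$

**Proof.** By (13) and chaining,
$$\mathbb E\sup_{|t-1|\le x}|\mathcal N(t)-\mathcal N(1)|\le Ch^{3/2}x^{1/2}.$$
Consider the shell $2^{j-1}h<|t-1|\le2^jh$, with $j$ large. There, $\phi+z_n\psi$ exceeds its value at the lattice point nearest to $1$ by at least $c4^jh^2$. By Markov's inequality, $\mathcal N$ compensates for half of this with probability at most $C2^{-3j/2}$. Summing over the shells gives $\hat t-1=O_P(h)$.

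The processes $h^{-2}\{\mathcal N(1+hs)-\mathcal N(1)\}$ are tight on compact sets, again by (13). The increment of the $l$th summand in (12) is
$$2\{\mu(1)+Z_l(1)\}\{Z_l(1+hs)-Z_l(1)\}+O_{L^2}(h).$$
Divided by $\sqrt h$, these increments have bounded fourth moments. So (5) and Lyapunov's theorem show that the limit is a two-sided Brownian motion, with variance per unit time

$$\lim h^{-3}\Big\{\frac{4\mu(1)^2\omega}{m}+\frac{4(\mu(1)^2+1)\omega}{B}\Big\}=\frac{2\omega y}{r}.$$

The centred and rescaled criterion therefore converges, locally uniformly in law, to
$$\tfrac12(1+2r)s^2+z\psi'(1)s+(2\omega y/r)^{1/2}\,\mathbb W(s).$$
The mesh in $s$ tends to zero and the limit has a unique minimiser, so the minimisers converge. Finally apply (K4), noting that $8\omega/\{r(1+2r)^2\}=C_p^3$. □

### 3.3. The limit law

**Theorem 1.** *Assume the conditions of Section 2.1.*

*(i) For every $b\in(1/2,1)$,*
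$$\hat k/k_0\xrightarrow{P}(3-2^{1+p\gamma})^{1/(1-2\rho)}.$$

*(ii) Put $\delta_n=\{n_1/n+(1+2r)/B\}^{1/3}$. Suppose that $(1+2r)/(B\delta_n^3)\to w\in[0,1]$ and that*

$$(1-b)(1+2r)<3\kappa r(2b-1).\tag{14}$$

*Then, for nested and for independent resamples alike,*

$$\frac1{\delta_n}\Big(\frac{\hat k}{\nu^{1/(1+2r)}k_0}-1\Big)\xrightarrow{d}C_p\,(2\mathcal C_1-w^{1/3}\mathcal C_2),$$

*where $\mathcal C_1$ and $\mathcal C_2$ are independent copies of $\mathcal C$.*

**Proof.** Lemma 2 gives $\hat t_i:=\hat k_i/K(n_i)\xrightarrow{P}1$, and (i) follows from (3).

Condition (14) says that $K(n_2)^{-\kappa}$ is smaller than $(n_1/n)^{2/3}$ by a power of $n$. The remainder in Lemma 2(b) is thus $o_P(\delta_n^2)$ for both sizes. Lemma 3 applies with $h=\delta_n$ and $z_n=0$. For $N=n_1$ we have $y=1$. For $N=n_2$ we have $1/m\sim(n_1/n)^2=o(\delta_n^3)$, so $y=w$ and the data term of (12) vanishes in the local limit.

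It remains to prove independence. The data term at size $n_1$ is independent of both resampling terms. For independent resamples there is nothing more to show.

For nested resamples, arrange the generating uniform variables in $n_1$ independent columns of length $B$. Let $f_1,f_2$ be functionals, bounded by $1$, of the resampling terms at the two sizes, and average them over the auxiliary randomisation. Then $f_1$ is symmetric in the columns, while $f_2$ depends only on the first $n_2$ columns. By (K3),
$$|\operatorname{Cov}(f_1,f_2)|\le(n_2/n_1)^{1/2}\to0.$$
The two local criteria thus converge jointly to independent limits, and so do their minimisers. Expanding $\hat t_1^2/\hat t_2$ and using (3) completes the proof. □

**Remark 1.** For $p>0$, part (i) shows that $\hat k$ is not consistent for $k_0$. Section 5 of BGP assigns to $T_k$ the asymptotic variance $\sigma_p^2/k$. The correct value is $\nu\sigma_p^2/k$, and the two agree only at $p=0$. Their formulae (33) and (35) need the extra factor $\nu^{-1/(1+2r)}$.

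Without it, the AMSE at the limiting level exceeds its minimum by the factor $\nu^{-1/(1+2r)}(2r+\nu)/(1+2r)$. For $\rho=-1$ and the optimal $p\gamma\approx0.177$, this is $1.010$. It removes about a quarter of the AMSE advantage, $1.037$, of the MOP over the Hill estimator.

**Remark 2.** For $\rho=-1$, $\theta=1$ and $p\gamma\le0.4$, condition (14) covers the whole range $0.925\le b\le0.999$ used by BGP. The rate there is at best $n^{-1/40}$, however large $B$ is.

When $w=1$, halving the error requires eight times as many resamples. The nesting recommended in Remark 7(vi) of BGP leaves the limit law unchanged.

**Remark 3.** Part (i) remains true when $c_\rho$ uses any consistent estimator of $\rho$. Part (ii) remains true if the error of that estimator is $o_P(\delta_n)$.

Searching over all $k<n_i$ cannot improve the rate. If this changes $\hat k_1$, then $\hat k\ge cn/\ln^2n$. If it changes only $\hat k_2$, then $\hat k=o_P(k_0)$.

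## 4. Asymptotic comparison of sub-sample sizes

Theorem 1 favours a small $n_1$. But then $n_2$ is smaller still, and $K(n_2)$ is a poor approximation to the minimiser at that size. For the Hill estimator the balance can be found exactly. Assume that

$$\eta(u)=\gamma\{1+\beta u^r+\beta_2u^{2r}+\beta_3u^{3r}+o(u^{3r})\},\tag{15}$$

and define

$$d_s=\frac{1-2^{-s}}{1+s},\qquad\chi=\frac1{(1+r)^2}+\frac{r2^{-r}\ln2}{1+r},\qquad\Delta=\frac1{1+2r}\Big\{2(r-1)\beta\chi+\frac{3\beta_2d_{2r}}{\beta d_r}\Big\}.$$

**Theorem 2.** *In the setting of Section 2.1, let $p=0$ and $B=\infty$, and assume (15). For any $b\in(1/2,1)$, put*
$$\delta_n=(n_1/n)^{1/3},\qquad v_n=\{K(n_2)/n_2\}^r,\qquad\ell=\lim\frac{\delta_n}{\delta_n+v_n}.$$
*Then*

$$\frac{\hat k/k_0-1}{\delta_n+v_n}\xrightarrow{d}2C_0\,\ell\,\mathcal C+(1-\ell)\Delta.\tag{16}$$

*If $\Delta\ne0$, it follows that for every $b\in(1/2,1)$*

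$$\lim_{x\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\big(|\hat k/k_0-1|\le x\,n^{\rho/(1-8\rho)}\big)=0,$$

*and that $\hat k/k_0-1=O_P(n^{\rho/(1-8\rho)})$ if and only if $b=(1-5\rho)/(1-8\rho)$.*

**Proof.** We first expand $\mathbb E(T_k^\circ)^2$ up to $o(K^{-2})$, uniformly for $t=k/K$ in compact sets. Put $k'=\lfloor k/2\rfloor$ and $u=k/N$, so that $u^r\asymp K^{-1/2}$.

Let $H_k[g]$ and $T_k[g]$ be the Hill and auxiliary statistics computed from the log-observations $g(\xi_i)$. They are linear in $g$. With $g_0(x)=-\ln x$ and $g_s(x)=-x^s/s$,
$$L=\text{const}+\gamma(g_0+\beta g_r+\beta_2g_{2r}+\beta_3g_{3r})+g,\qquad xg'(x)=o(x^{3r}).$$
Since
$$|T_k[g]|\le Ck^{-1}\sum_{j\le k}E_j\,\sup_{x\le\xi_{k+1}}|xg'(x)|,$$
the $L^2$ norm of $T_k[g]$ is $o(K^{-3/2})$. The other terms have $L^2$ norm $O(K^{-1/2})$, so $g$ contributes $o(K^{-2})$.

*Means.* We have $\mathbb ET_k[g_0]=0$ and $\mathbb EH_k[g_s]=\mathbb E\xi_{k+1}^s/(1+s)$. The formula for beta moments gives
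$$\mathbb ET_k[g_s]=-u^s\{d_s+c_s/k+o(1/k)\},$$
where the real number $c_s$ depends only on $s$ and the parity of $k$.

*Covariances.* First, $\operatorname{Var}T_k[g_0]=1/k'-1/k$. Next, (K1) and (K2) give
$$g_s(\xi_i)=g_s(i/N)+(i/N)^s\{G^*(i)+O_2(i^{-1}\ln2i+N^{-1/2})\}.$$
By the scaling of $G^*$, each quantity $ku^{-s-s'}\operatorname{Cov}(T_k[g_s],T_k[g_{s'}])$ converges to a constant. This is precise enough when $s+s'\ge2r$.

For the remaining pair $(0,r)$, put $m_i=\mathbb E\xi_i^r$. From $\xi_i=\exp(-\sum_{j\ge i}E_j/j)$ we get $\operatorname{Cov}(E_j,\xi_i^r)=-rm_i/(j+r)$ for $j\ge i$, and zero otherwise. Also
$$\sum_{i\le j}m_i=\frac{jm_{j+1}}{1+r}=\frac{(j+r)m_j}{1+r}.$$
Consequently

$$\operatorname{Cov}(E_j,H_k[g_r])=\begin{cases}\dfrac{m_j}{k(1+r)},&j\le k,\\[2mm]-\dfrac{r\,m_{k+1}}{(j+r)(1+r)},&j>k.\end{cases}$$

Since $H_k[g_0]=k^{-1}\sum_{j\le k}E_j$, summation yields
$$\operatorname{Cov}(T_k[g_0],T_k[g_r])=u^rk^{-1}\{\chi+O(1/k)\}.$$

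Collect these terms and use $K\beta^2d_r^2(K/N)^{2r}=1/(2r)$. The result is

$$\frac{K\,\mathbb E(T_k^\circ)^2}{\gamma^2}=\phi(t)+\Big(\frac KN\Big)^r\psi(t)+\frac{\psi_{\rm par}(t)+o(1)}K,\tag{17}$$

where $\psi_{\rm par}$ is one of two continuous functions, according to the parity of $k$, and
$$\psi(t)=2\beta\chi\,t^{r-1}+\frac{\beta_2d_{2r}}{r\beta d_r}\,t^{3r},\qquad\psi'(1)=(1+2r)\Delta.$$

By (7), and because $\sqrt K\,\mathbb ET_k^\circ/\gamma=\mu(t)+O(K^{-1/2})$,

$$Q(t)=\frac{K\,\mathbb E(T_k^\circ)^2}{\gamma^2}+\mathcal N(t)+O_P(\lambda m^{-1/2}K^{-1/4}+1/m).\tag{18}$$

Take $h=\delta_n+v_n$, and note that $v_n\asymp K(n_2)^{-1/2}$.

For $N=n_1$, we have $1/m\le h^3$, and $K^{-1/2}$ is smaller than $h$ by a power of $n$. The last terms of (17) and (18) are therefore $o_P(h^2)$. Lemma 3, with $y=\ell^3$ and $z=0$, gives $(\hat t_1-1)/h\xrightarrow{d}C_0\,\ell\,\mathcal C$.

For $N=n_2$, we have $1/m=O(h^6)$ and $1/K=O(h^2)$. The remainder in (18) is again $o_P(h^2)$. Within a parity class, the last term of (17) is constant up to $o(h^2)$ on shrinking neighbourhoods of $1$. The minimiser over each class tends to $1$ by Lemma 2. Lemma 3, with $y=0$ and $z=1-\ell$, gives the same constant limit for both classes. Hence $(\hat t_2-1)/h\xrightarrow{P}-(1-\ell)\Delta$, and (16) follows from (3).

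Finally,
$$\delta_n\asymp n^{-(1-b)/3},\qquad v_n\asymp n^{-(2b-1)r/(1+2r)}.$$
The smaller of the two decay exponents is largest exactly at $b=(1+5r)/(1+8r)$, where it equals $r/(1+8r)$. If $\Delta\neq0$, the limit in (16) has no atom at zero, whatever the value of $\ell$. This gives the last two assertions. □

**Remark 4.** For Fréchet parents, $r=1$, $\beta=1/2$ and $\beta_2=5/12$, so $\Delta=5/6$. The best choice is $n_1=\lfloor n^{2/3}\rfloor$, with rate $n^{-1/9}$.

For Burr and generalised Pareto parents, $\eta(u)=\gamma/(1-u^r)$ and again $\Delta>0$. This is clear for $r\ge1$. For $r<1$ it follows from $(1-r)\chi\le1\le d_{2r}/d_r$.

## 5. A faster choice of k

The cube root arises because a rough process is added to a function that is locally quadratic at its minimum. It can be removed by giving the limiting criterion a corner. With the same resamples, put

$$\tilde k_i=\mathop{\rm argmin}_{2\le k\le n_i/(2\ln n_i)}\max\{M_{n_i}(k),M_{n_i}(2k)\},\qquad\tilde k=c_\rho\Big(\frac{4^r-1}{r\nu}\Big)^{1/(1+2r)}\frac{\tilde k_1^2}{\tilde k_2}.$$

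As in (1), the constant is evaluated at the true parameters. For $p=0$ it involves only $\rho$.

**Theorem 3.** *Under the conditions of Section 2.1, for every $b\in(1/2,1)$,*
$$\tilde k/k_0-1=O_P\big((n_1/n+1/B)^{1/2}+\lambda K(n_2)^{-\kappa}\big).$$
*In particular, if $p=0$, $\theta=1$, $b=(1-4\rho)/(1-6\rho)$ and $B\ge n/n_1$, then*
$$\tilde k/k_0-1=O_P\big(n^{\rho/(1-6\rho)}(\ln n)^C\big).$$

**Proof.** The increasing function $\phi(2t)-\phi(t)$ vanishes at $t_0=\{r/(4^r-1)\}^{1/(1+2r)}$, and necessarily $t_0<1<2t_0$. So $\bar\phi(t)=\max\{\phi(t),\phi(2t)\}$ has strictly negative slope up to $t_0$ and strictly positive slope from $t_0$ onwards. On compact sets, therefore,
$$\bar\phi(t)-\bar\phi(t_0)\ge c|t-t_0|.$$
By Lemma 2, $\tilde k_i/K$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. Comparing it with the lattice point nearest to $t_0$, and using Lemma 2(b), we get
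$$\tilde k_i/K-t_0=O_P(m^{-1/2}+B^{-1/2}+\lambda K^{-\kappa}).$$
Now apply (3). In the special case, $(n_1/n)^{1/2}$ and $K(n_2)^{-1/2}$ both have order $n^{-r/(1+6r)}$. □

## 6. Concluding remarks

- Under the assumptions of Theorem 2, with $\Delta\ne0$, no fixed exponent $b$ takes the double bootstrap beyond the rate $n^{\rho/(1-8\rho)}$. Theorem 3 shows that this barrier belongs to the criterion, since the same resamples support a faster rate.
- The rates concern the estimated level. They do not change the first-order rate of the resulting estimator of $\gamma$.
- We have not treated fixed $B$, or the data-driven selection of $p$ and $n_1$ in Steps 11–15 of BGP. The best exponent for $p>0$ also remains open. All statements are asymptotic, and we make no claim about small samples.
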